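# Bounding the Worst-Case Rank of the Limit of Population Based Incremental Learning

Claude

*Autonomous unpublished manuscript*

This paper asks how good the point is at which the population based incremental learning algorithm (PBIL) settles. PBIL works on strings of length $l$ and selects $\mu$ out of $\lambda>\mu$ samples. We start its discrete dynamical system from the uniform vector, and count the points that the limit is guaranteed to match or beat on an arbitrary function, ties allowed. For every fixed $\mu$ this number has order $\min\{2^l,\ l+\lambda/\ln\ln(\lambda+2)\}$. The lower bound holds for every learning rate. The upper bound is attained for small learning rates, and with high probability by the stochastic algorithm as well. For any $\mu<\lambda$ with $\lambda$ polynomial in $l$, we also give an explicit function on which the algorithm converges with high probability to one of the $\exp(O(\ln^4 l))$ worst points. This needs only a polynomially small learning rate, and it happens from all initial vectors outside a set of vanishing volume. Hence the quantile guarantee known for infinite populations fails for every polynomial population size.

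## 1. Introduction

Estimation of distribution algorithms search by repeatedly fitting a probability distribution to the best members of a sample. The population based incremental learning algorithm (PBIL) [1] is one of the oldest and simplest. It keeps a product distribution on binary strings and moves it a little towards the selected individuals at each step.

González, Lozano, and Larrañaga [2] associated a discrete dynamical system with PBIL. They showed that, among the points of the search space, its stable fixed points are the local optima. They proposed two further tasks: to allow more than one selected individual, and to measure the basins of attraction in order to learn which local optimum is reached.

The second task matters because a local optimum can be very poor. Out of $2^l$ points, it need only beat its $l$ neighbors. One expects PBIL to do much better. It starts by sampling the whole space, it always moves towards the best samples, and a small learning rate removes sampling noise. For an infinite population this expectation is a theorem: a fixed quantile of the sampled values never deteriorates [3, 4].

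We show that for finite populations the expectation is wrong, and we determine what remains of it. Let $D(l,\mu,\lambda)$ be the number of points that the limit of the dynamical system, started from the uniform vector, matches or beats in the worst case. Functions may have ties, and the probabilities are not restricted by margins. Our main result is that, for every fixed $\mu$ and all $\lambda>\mu$,

$$D(l,\mu,\lambda)=\Theta\left(\min\left\{2^l,\ l+\frac{\lambda}{\ln\ln(\lambda+2)}\right\}\right). \tag{1}$$

Thus an unlimited run guarantees only the neighbors of the limit and, asymptotically, fewer further points than a single population contains. When $\mu$ may grow with $\lambda$ we do not obtain the exact order, but we prove $D(l,\mu,\lambda)\le l+\exp(O(\ln^4\lambda))$ for all $\mu<\lambda$.

The failure does not depend on a special initial vector or on a vanishing learning rate. Suppose that $l$ exceeds a constant multiple of $\ln^3(l\lambda)$. We construct a function with a local optimum among its $\exp(O(\ln^4(l\lambda)))$ worst points, whose basin has volume at least $1-1/(l\lambda)$. For learning rates up to $(l\lambda)^{-21}$, the stochastic algorithm also converges to that point with high probability. All our statements concern the distribution that PBIL learns, and not the best individual seen during the run.

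Section 2 recalls the algorithm and section 3 discusses earlier work. Section 4 defines the dynamical system and the number $D$, and section 5 relates the system to the algorithm. The lower bounds are proved in section 6. Sections 7, 8, and 9 give the constructions, and section 10 concludes.

## 2. The population based incremental learning algorithm

We minimize a function $f:\Omega\to\mathbb R$, where $\Omega=\{0,1\}^l$. The number of ones in a string $x$ is $|x|$. A *strict local minimum* is a point that is strictly better than all its Hamming neighbors. A vector $p\in[0,1]^l$ defines the distribution

$$q_p(x)=\prod_{i=1}^l p_i^{x_i}(1-p_i)^{1-x_i}.$$

The *uniform vector* is $(1/2,\dots,1/2)$. The parameters of PBIL are integers $1\le\mu<\lambda$ and a learning rate $\alpha\in(0,1]$. Figure 1 gives the algorithm.

```
Choose an initial vector p(0)
for t = 0, 1, 2, ... do
    Draw λ independent individuals using p(t)
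    Keep the μ best, breaking ties uniformly at random
    p(t+1) = (1 − α) p(t) + α · (mean of the individuals kept)
```

Figure 1. The PBIL algorithm.

The letters $c$ and $C$ denote positive constants whose values may change between occurrences. Constants are absolute, except in section 9, where they may depend on $\mu$.

## 3. Previous work on the limit of population based incremental learning

Höhfeld and Rudolph [5] studied convergence to the optimum on linear functions. After [2], the relation between stability and local optimality was studied through a differential equation in [6], and for related algorithms in [7]. Rastegar [8] bounded the probability of reaching the optimum on a restricted class of functions. Later work, surveyed in [9], mostly concerns running times on particular functions. These results do not bound the rank of the limit on a general function beyond what local optimality gives.

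The strongest general guarantee that we know comes from information-geometric optimization, which includes PBIL. Suppose that the best fraction $\nu$ of an infinite population is selected. Ollivier, Arnold, Auger, and Hansen [3] proved that the $\nu$-quantile of $f$ never deteriorates in continuous time. Akimoto and Ollivier [4] extended this to every learning rate up to one, and gave a version for sufficiently large finite populations. In the infinite population model, a limit reached from the uniform vector therefore matches or beats about $(1-\nu)2^l$ points. Theorem 4 below shows that the guarantee drops to $2^{o(l)}$ whenever $\ln\lambda=o(l^{1/4})$.

A decrease of expected quality over time has been observed in models of ant colony optimization on constrained problems [10, 11]. Here there are no constraints, and the loss extends across almost the whole ranking.

Judging a heuristic by the number of solutions that it is guaranteed to match or beat is called domination analysis [12, 13], and we adopt that terminology. The mechanism of section 7 is related to nontransitive dice [14], where a chain of favorable comparisons can end in an unfavorable one. Theorem 2 uses the fact that the probability vector is a maximum likelihood fit to the selected individuals, a point of view also central to [3, 4].

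## 4. The dynamical system and its domination number

Suppose that a set consists of all the points better than some value, and has probability $u$. The expected fraction of the selected individuals that belong to it is

$$\Phi(u)=\frac1\mu\,\mathsf E\min\{\mu,\mathrm{Bin}(\lambda,u)\}.$$

Let $B$ be the $\mu$th smallest of $\lambda-1$ independent uniform variables on $[0,1]$. It has mean $\nu=\mu/\lambda$ and a log-concave density bounded by $\lambda$. Differentiating gives

$$w(u):=\Phi'(u)=\frac\lambda\mu P\big(\mathrm{Bin}(\lambda-1,u)<\mu\big)=\frac\lambda\mu P(B>u). \tag{2}$$

So $w$ decreases strictly from $\lambda/\mu$ to $0$, $|w'|\le\lambda^2$, and $\Phi$ is concave. Comparison with the case $\mu=\lambda-1$ gives

$$\Phi(u)-u\ \ge\ \frac{u-u^\lambda}{\lambda-1}\ \ge\ \frac{u(1-u)}\lambda. \tag{3}$$

The *weight* $\omega_p(x)$ of a point is the average of $w$ over the interval from $q_p(f<f(x))$ to $q_p(f\le f(x))$. If the interval is a single point, the weight is the value of $w$ there. The expected distribution of the selected individuals is $s_p(x)=\omega_p(x)q_p(x)$.

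As in [2], let $\mathcal G(p)$ be the expected result of one iteration. Then $\mathcal G(p)=p+\alpha V(p)$, where $V$ is the polynomial vector field

$$V_i(p)=p_i\big(\mathsf E[\omega_p\mid x_i=1]-1\big)=p_i(1-p_i)\,v_i,\qquad v_i=\mathsf E[\omega_p\mid x_i=1]-\mathsf E[\omega_p\mid x_i=0]. \tag{4}$$

The expectations are taken under $q_p$. We call $\mathcal G^t(p(0))$ the *orbit*, and the solution of $\dot p=V(p)$ the *flow*.

**Definition 1.** A *tail* of $f$ is a set of the form $W=\{x:f(x)\ge f_0\}$. It *absorbs* an orbit $p(t)$ if $q_{p(t)}(W)\to1$. The *domination number* $D(l,\mu,\lambda)$ is the least size of a tail that absorbs the orbit of the uniform vector, over all functions $f$ and all $\alpha\in(0,1]$.

If the orbit converges to a point $y\in\Omega$, the smallest absorbing tail is the set of points that $y$ matches or beats. The definition also covers orbits that do not converge. Clearly $D\le2^l$.

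## 5. Relationship between the flow, the orbit, and the algorithm

The following lemma allows us to pass from one description to another near a strict local minimum.

**Lemma 1.** Let $y$ be a strict local minimum. Put $\rho(p)=\|p-y\|_1$ and $\rho_0=1/(4\lambda^2)$.

- (a) If $\rho(p(0))\le\rho_0$, then the flow and the orbit converge to $y$. The algorithm does so with probability at least $1-\rho(p(0))/\rho_0$.
- (b) If the flow from $p(0)$ converges to $y$, then so does the orbit for all sufficiently small $\alpha$. The algorithm does so with probability tending to one as $\alpha\to0$.

*Proof.* We may take $y=0$. Suppose that $\rho=\rho(p)\le\rho_0$. Given $x_i=1$, the sample is a neighbor of $y$ with probability at least $1-\rho$. That neighbor has weight at most $w(1-\rho)\le\lambda^2\rho$, and every weight is at most $\lambda$. Hence $V_i\le-p_i/2$ by (4), which settles the flow and the orbit.

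For the algorithm, $\rho$ contracts in expectation by the factor $1-\alpha/2$ until it first exceeds $\rho_0$. By the maximal inequality for supermartingales, it exceeds $\rho_0$ with probability at most $\rho(p(0))/\rho_0$. Otherwise it tends to zero almost surely.

Part (b) follows from the usual differential equation approximation [15]. Over $T/\alpha$ iterations the accumulated noise is a martingale with variance $O(\alpha T)$ in each coordinate. By the inequalities of Doob and Gronwall, the orbit and the algorithm approach the flow uniformly on $[0,T]$ as $\alpha\to0$, the latter in probability. Choose $T$ so that the flow is as close to $y$ as desired, and apply (a). ■

## 6. What the dynamical system guarantees on every function

In this section $f$ and $\alpha\in(0,1]$ are arbitrary, and $p(t)$ is the orbit of the uniform vector. We write $q_t$ and $s_t$ for $q_{p(t)}$ and $s_{p(t)}$. All weights are positive at an interior vector, so the orbit stays in the interior of the cube.

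**Theorem 1.** Every absorbing tail has at least $l+1$ points.

*Proof.* Suppose that $W$ absorbs the orbit and $|W|\le l$. At a limit point of the orbit, the support of the distribution is a subcube contained in $W$. It therefore lies in one connected component $S$ of $W$ in the Hamming graph.

The sets $\{p:q_p(S)=1\}$, one for each component, are compact, disjoint, and mapped into themselves by $\mathcal G$. Since $\mathcal G$ is uniformly continuous, the orbit approaches just one of them. Thus $q_t(S)\to1$ for some $S$.

A spanning tree of $S$ has fewer than $l$ edges, so some bit $i$ is constant on $S$, say equal to zero. Then $p_i(t)\to0$. Flipping bit $i$ in a point of $S$ gives a point outside $W$, and the weights of all points outside $W$ tend to $\lambda/\mu>1$. By (4), $p_i(t)$ is eventually increasing, which is a contradiction. ■

The next bound depends on the population size. Its idea is that the current distribution is fitted to all the individuals selected in the past. If each of them has become improbable, the distribution must be spread over many points.

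**Theorem 2.** Let $0<\varepsilon\le1/4$, and let $W$ be a tail with $q_t(W)>1-\varepsilon$ for some $t$. Then

$$|W|\ge e^{-2}\min\{2^l,\ \varepsilon^{-\Phi(\varepsilon)}\}. \tag{5}$$

Consequently

$$D(l,\mu,\lambda)\ge\frac1{200}\min\left\{2^l,\ \frac{\lambda}{\mu+\ln\ln(\lambda+2)}\right\}. \tag{6}$$

*Proof.* Let $T$ be the first such time, and put $q=q_T$ and $L=\ln(1/\varepsilon)$. By the update rule, $q$ has the same one-bit marginals as

$$\pi=(1-\alpha)^Tq_0+\sum_{t<T}\alpha(1-\alpha)^{T-1-t}s_t .$$

Denote these marginals by $q^{(i)}$, and define

$$\varphi(x)=\sum_{i=1}^l\min\{L,\,-\ln q^{(i)}(x_i)\}.$$

Each term depends on one bit, so $\varphi$ has the same mean $M$ under $q$ and under $\pi$.

If $x\notin W$, then $q(x)<\varepsilon$, and therefore $\varphi(x)\ge L$. For $t<T$ we have $s_t(\Omega\setminus W)\ge\Phi(\varepsilon)$. Under $q_0$ each term of $\varphi$ has mean at least $\ln2$, because $L\ge2\ln2$ and $-\ln(p_i(1-p_i))\ge2\ln 2$. Hence

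$$M\ge M_0:=\min\{l\ln2,\ \Phi(\varepsilon)L\}.$$

Under $q$ the terms are independent and lie in $[0,L]$, so the variance of $\varphi$ is at most $LM$. The Cauchy–Schwarz inequality and $\varepsilon L^2\le4e^{-2}$ give

$$\mathsf E_q[\varphi\mid W]\ \ge\ M-\tfrac43\sqrt{\varepsilon LM}\ \ge\ M-\frac M{2L}-\tfrac89\varepsilon L^2\ \ge\ M_0-1 .$$

The entropy of $q$ conditioned on $W$ is at most $\ln|W|$. It equals $\mathsf E_q[-\ln q\mid W]+\ln q(W)$, which is at least $M_0-2$ because $-\ln q\ge\varphi$. This proves (5).

Now take $\varepsilon=8(\mu+\ln\ln(\lambda+2))/\lambda$. If $\varepsilon>1/4$, then (6) is trivial. Otherwise the Chernoff bound gives

$$1-\Phi(\varepsilon)\le P(\mathrm{Bin}(\lambda,\varepsilon)<\mu)\le e^{-\lambda\varepsilon/8}\le1/L .$$

So $\varepsilon^{-\Phi(\varepsilon)}\ge1/(e\varepsilon)$, and (6) follows. ■

The same proof applies to the algorithm for a long time. Replace $s_t$ by the empirical distribution of the selected individuals. For each fixed $T$, the Azuma–Hoeffding inequality shows that sampling noise lowers $\pi(\Omega\setminus W)$ by more than $1/L$ with probability at most $\exp(-2/(\alpha L^2))$. Thus (5), with $e^{-3}$ in place of $e^{-2}$, holds during the first $n$ iterations with probability at least $1-n\exp(-2/(\alpha L^2))$.

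## 7. A function on which the algorithm loses rank

We divide the search space into a good band and a bad band. Every good point is better than every bad point, and within each band fewer ones are preferred. As the number of ones decreases, the proportion of good points falls slowly from one to zero. Removing a one then usually brings a small gain in rank, and occasionally a large loss. We choose the rate of the fall so that the gains always prevail.

Put $N=l\lambda$, $\Lambda=\ln N$, and $\eta=N^{-20}$. Set

$$r=\lceil C_1\Lambda\rceil,\qquad R=\lceil C_2\sqrt{Z\Lambda}\,\rceil,\qquad Z=\lceil C_3\Lambda^3\rceil,$$

and assume that $l\ge C_0\Lambda^3$. The constants $C_1,C_2,C_3,C_0$ are chosen large, in this order. In particular $N$ is large, $R\le Z$, $r^2+1\le Z$, and $m:=l-r^2\ge16Z$.

Define

$$\psi(u)=\min\{u,\ 1-u,\ |u-\nu|+1/\lambda\}.$$

Let $d(z)=\eta$ for $z\le Z$, and for $z\ge Z$ let

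$$d(z+1)=\min\left\{1-\eta,\ d(z)+\frac{\psi(d(z))}{10^5R}\right\}.$$

The function $\psi$ is 1-Lipschitz, and $\int_\eta^{1-\eta}du/\psi(u)=O(\Lambda)$. So $d$ reaches $1-\eta$ in $O(R\Lambda)$ steps. For large $C_3$ this is at most $Z$, and hence $d(z)=1-\eta$ for $z\ge2Z$.

Write $x=(a,b)$, where $a$ has $m$ bits and $b$ consists of $r$ blocks of $r$ bits. Put $z=|a|$. Let $U(b)\in[0,1)$ be the number whose $r$ binary digits are the parities of the blocks. A point is *good* if $z\ge2Z$, or if $Z<z<2Z$ and $U(b)<d(z)$. Otherwise it is *bad*. Our function is

$$f(a,b)=z+\mathbf 1[z=0]\,\frac{|b|}{r^2+1}+(l+1)\,\mathbf 1[(a,b)\text{ is bad}]. \tag{7}$$

It can be evaluated in time polynomial in $l$. The point $0$ is a strict local minimum and is the best bad point. The number of bad points is at most

$$(l+1)^{2Z}\,2^{r^2}=\exp(O(\Lambda^4)). \tag{8}$$

We first study an *ideal model*. In it a string with $z$ ones is declared good with probability $d(z)$, independently of everything else. Good strings precede bad strings, and each band is ordered by $z$.

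We use two standard facts. A sum of independent Bernoulli variables has a unimodal distribution [16]. A real variable with a log-concave density lies on each side of its mean with probability at least $1/e$ [17].

**Lemma 2.** Consider the ideal model at an interior vector, for any nondecreasing sequence $d$ with values in $(0,1)$. Let $Y$ be the number of ones outside position $i$. Suppose that an interval $I$ of at most $R'\le N$ integers contains both $Y$ and $Y+1$ with probability at least $1-\eta$. Suppose also that

$$d(z+1)-d(z)\le\kappa\,\psi(d(z))\quad\text{whenever }z,z+1\in I,\qquad\text{where }\kappa=\frac1{10^5R'}.$$

Then $v_i\le-c/(\lambda R')$.

*Proof.* Let $d_0$ be the value of $d$ at the left end of $I$. Since $\psi$ is 1-Lipschitz, the increments of $d$ on $I$ are at most $2\kappa\psi(d_0)$, and

$$d_0\le d(z)\le d_0+\psi(d_0)/2\qquad(z\in I). \tag{9}$$

Let $\bar d=\mathsf E\,d(z)$ be the probability of the good band, and put

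$$\chi(u)=\min\{\nu,\ 1-\nu,\ |u-\nu|+1/\lambda\}\ \ge\ 1/\lambda .$$

By (9), $|\bar d-d_0|\le\psi(d_0)/2+\eta$, and so $\chi(\bar d)\ge\chi(d_0)/3$.

By (2), we may compute the weights with the step function $\mathbf 1[u<\beta]$ in place of $w$, average over $\beta=B$, and multiply by $\lambda/\mu$. Let $\omega_+(z)$ and $\omega_-(z)$ be these step weights in the good and bad bands. Comparing the two values of bit $i$ gives $-v_i=(\lambda/\mu)\,\mathsf E_B[\mathrm{Gain}-\mathrm{Loss}]$, where

$$\begin{aligned}
\mathrm{Gain}&=\mathsf E\big[d(Y)(\omega_+(Y)-\omega_+(Y+1))\big]+\mathsf E\big[(1-d(Y+1))(\omega_-(Y)-\omega_-(Y+1))\big],\\
\mathrm{Loss}&=\mathsf E\big[(d(Y+1)-d(Y))(\omega_+(Y+1)-\omega_-(Y))\big].
\end{aligned}$$

All three integrands are nonnegative. We estimate the two quantities in three steps.

1. *The gain for fixed $\beta$.* Suppose that $\beta\le\bar d$. Then $\omega_+(z)=P(\tau\ge z)$ for an independent variable $\tau$ supported on two consecutive integers. Put $\pi(k)=P(Y=k)$ if $k,k+1\in I$, and $\pi(k)=0$ otherwise. Since $Y\le z\le Y+1$, (9) gives
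$$\beta=\mathsf E[d(z);z\le\tau]\le2d_0\,\mathsf E\sum_{k\le\tau}\pi(k)+\eta,\qquad \bar d-\beta=\mathsf E[d(z);z>\tau]\le2d_0\,\mathsf E\sum_{k\ge\tau}\pi(k)+\eta .$$
The sequence $\pi$ is unimodal, and both values of $\tau$ lie weakly on the same side of a mode. So one of the two expected sums is at most $R'\,\mathsf E\pi(\tau)$. Also $\mathrm{Gain}\ge d_0\,\mathsf E\pi(\tau)$. For $\beta>\bar d$ the same argument applies to the bad band, where $1-d$ varies on $I$ by a factor of at most two. In both cases
$$2R'\cdot\mathrm{Gain}\ge\min\{\beta,\ |\beta-\bar d|,\ 1-\beta\}-\eta. \tag{10}$$

2. *The average gain.* With probability at least $1/e$, the value $\nu$ lies between $B$ and $\bar d$. The event $|B-\bar d|<1/(100\lambda)$ has probability at most $1/50$. Markov's inequality for binomial variables gives $P(B\le\nu/100)\le1/100$ and $P(1-B\le(1-\nu)/100)\le1/100$. So with probability at least $0.3$ the minimum in (10) is at least $\chi(\bar d)/101$. It follows that
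$$\mathsf E_B\,\mathrm{Gain}\ge\frac{\chi(d_0)}{7000R'} .$$

3. *The loss.* We have $\mathrm{Loss}\le2\kappa\psi(d_0)X+\eta$, where $X=\mathsf E[\omega_+(Y+1)-\omega_-(Y)]\le1$. The selected mass is $\beta$ and the unselected mass is $1-\beta$. Hence (9) gives
$$X\le\mathsf E\,\omega_+(z)\le\frac\beta{d_0}+\eta,\qquad X\le\mathsf E[1-\omega_-(z)]\le\frac{2(1-\beta)}{1-d_0}+\eta .$$
Since $\mathsf EB=\nu$, these three bounds on $X$ imply $\psi(d_0)\,\mathsf E_BX\le2\chi(d_0)+\eta$. Therefore
$$\mathsf E_B\,\mathrm{Loss}\le\frac{\chi(d_0)}{25000R'}+2\eta .$$

Subtracting, and using $\chi\ge1/\lambda$, completes the proof. ■

We now return to (7). Let $\zeta=\mathsf Ez$ be the sum of the probabilities of the bits of $a$. Call $p$ *balanced* if every block of $b$ has at least $r/4$ probabilities in $[1/8,7/8]$.

**Lemma 3.** Let $p$ be an interior vector that is balanced or has $\zeta\le Z/2$. For the function (7) the following hold.

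- (a) For a bit of $a$, $v_i\le-c/N$. If $\zeta\le4Z$, then $v_i\le-c/(\lambda Z)$.
- (b) For a bit of $b$, $v_i\le N^{-17}$. If $\zeta\ge Z/4$, then $|v_i|\le N^{-17}$.
- (c) For a bit of $b$, $v_i\le-c/(\lambda Z)$ if $\zeta\le N^{-5}$.

*Proof.* If $p$ is balanced, each block parity has bias at most $(3/4)^{r/4-1}$, even after conditioning on one bit. So, given $a$ and any one bit of $b$, the probability of being good is $d(z)+O(\eta)$. If $\zeta\le Z/2$, then $z\le Z$ except with probability $\eta$, again even after conditioning on one bit.

In either case the joint law of $z$ and the band is within $O(\eta)$ of the ideal law in total variation, with or without such conditioning. Since $|w'|\le\lambda^2$, the weights of the corresponding classes differ by $O(\lambda^2\eta)$. Subdividing the class $z=0$ by $|b|$ does not change its average weight.

For (a) it therefore suffices to apply Lemma 2. If $\zeta\le4Z$, Bernstein's inequality provides an interval with $R'=R$. If $\zeta>4Z$, take $I=\{2Z,\dots,m\}$, on which $d$ is constant, and $R'=l$.

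For (b), the points with $z\ge1$ contribute $O(\lambda\eta)$ to $v_i$. The points with $z=0$ contribute an amount between $-\lambda e^{-\zeta}$ and $0$.

For (c), we have $z=0$ except with probability $\zeta$, and the points with $z=0$ are ordered by $|b|$. Up to an error $O(\lambda^2N^{-5})$, the value $v_i$ is that of the ideal model on the string $b$ with $d\equiv\eta$. Lemma 2 applies with $R'=r^2+1\le Z$. ■

**Theorem 3.** Let $1\le\mu<\lambda$, $N=l\lambda$, $l\ge C_0\ln^3N$, and $\alpha\le N^{-21}$. For the function (7), the point $0$ matches or beats at most $\exp(O(\ln^4N))$ points. There is a set of initial vectors, containing the uniform vector and of volume at least $1-1/N$, from which the following hold.

- The orbit converges to $0$.
- With probability at least $1-1/N$, the algorithm has $\|p\|_1\le N^{-5}$ after $2\lceil N^8/\alpha\rceil$ iterations and converges to $0$.

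*Proof.* The count is (8). Take the interior vectors in which all $p_i\le1-N^{-2}$ and every block has at least $r/4$ probabilities in $[1/4,3/4]$. The excluded volume is at most $lN^{-2}+re^{-r/8}\le1/N$.

Put $T=\lceil N^8/\alpha\rceil$ and $\delta=N^{-6}$. Each step of the algorithm is $\alpha V(p)$ plus a martingale difference bounded by $\alpha$ in each coordinate. By Azuma's maximal inequality, except with probability $2le^{-N/32}$, the noise in each coordinate sums to at most $\delta$ in absolute value over every subinterval of $[0,2T]$. We assume this from now on. It is automatic for the orbit.

Suppose that $v_i\le-c/N$ on an interval of iterations that begins with $p_i\le1-2\delta$. On that interval $p_i$ never exceeds an earlier value by more than $\delta$. It cannot remain in $[\delta,1-\delta]$ for $T$ iterations, since its total drift would be below $-cN/2$. So, after the first $T$ iterations of the interval, $p_i\le2\delta$.

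We claim that Lemma 3 applies throughout $[0,2T]$, and argue by induction on time. Until $\zeta$ first falls to $Z/4$, part (b) shows that the probabilities of $b$ move by at most $2\delta$, so $p$ stays balanced. Afterwards, part (a) gives $\zeta\le Z/4+l\delta\le Z/2$. This proves the claim.

By part (a), $\zeta\le2l\delta\le N^{-5}$ on $[T,2T]$. By part (b), the probabilities of $b$ are at most $1-N^{-2}+2\delta$ at time $T$. By part (c), they are at most $2\delta$ at time $2T$. Thus $\|p(2T)\|_1\le N^{-5}$, and Lemma 1(a) finishes the proof. ■

## 8. Reducing the number of points below the limit

We now add further bits, each of which adds just one point to the absorbing tail. These *outer bits* form a string $o$. They are driven so close to zero at the start that they cannot recover while the remaining *inner bits* enter the bad band.

The functions in this section and the next depend on $o$ only through $|o|$. Along the flow from the uniform vector the outer probabilities therefore have a common value $p_o$. Put $J=\mathsf E|o|$ and $F_k=P(|o|\le k)$. Then

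$$\dot J=\sum_{k\ge0}\big(F_k-s_p(|o|\le k)\big),\qquad \dot J\le\lambda J. \tag{11}$$

When $p_o\le1/2$ we also have

$$F_1\le(1+2J)e^{-J}\le2e^{-J/2},\qquad\sum_{k\ge0}F_k(1-F_k)\ge\frac{\min\{J,1\}}5. \tag{12}$$

Indeed, the last sum is half the expected distance between two independent copies of $|o|$. Their parities differ with probability at least $(1-e^{-4J})/2$.

**Theorem 4.** For all $l$ and all $1\le\mu<\lambda$,

$$D(l,\mu,\lambda)\le l+\exp(C\ln^4\lambda).$$

Moreover, let $l_0=\lambda^{10}+C_4$, where $C_4$ is a large absolute integer. For $l>l_0$ there is a function whose flow from the uniform vector converges to a strict local minimum that matches or beats at most this many points.

*Proof.* For $l\le l_0$ the bound follows from Theorem 3, or from $D\le2^l$ if $l<C_0\ln^3(l\lambda)$.

For $l>l_0$, let $g$ be the function (7) on $l_0$ inner bits. The symbols $N,\Lambda,\eta,Z,m,\zeta$ now refer to $g$. Add $l-l_0$ outer bits, and rank the points from best to worst as follows.

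1. The points with $o=0$ and a good inner part, ordered by $g$.
2. The points with $o\ne0$ that are not neighbors of $0$, ordered by $|o|$.
3. The points with $o=0$ and a bad inner part, ordered by $g$.
4. The neighbors of $0$ with $o\neq0$.

The point $0$ is a strict local minimum, and by (8) its tail has the required size. By Lemma 1(b), it remains to prove that the flow converges to $0$.

Suppose that $\zeta\ge4Z$, so that $P(z<2Z)\le\eta$. The points with $|o|>k$ are then preceded by a set of probability at least $(1-\eta)F_k$. Hence

$$s_p(|o|>k)\le1-\Phi(F_k)+\lambda^2\eta F_k(1-F_k).$$

Together with (3), (11), and (12), this gives

$$\dot J\le-\frac{\min\{J,1\}}{10\lambda}. \tag{13}$$

The rank depends on the inner bits only when $|o|\le1$. So the weight, averaged over $o$, varies by at most $\lambda F_1$ across inner points. Since $z$ has variance at most $m$, we obtain $|\dot\zeta|\le\lambda F_1\sqrt m$. For the bits of $b$ we similarly have $|v_i|\le\lambda\eta F_1$ while $\zeta\ge4Z$.

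Let $t_0$ be the first time that $J\le1$, and put $t_1=t_0+\sqrt m/(10\lambda)$. By (12) and (13), $\int_0^{t_0}F_1\,dt\le40\lambda$. So $\zeta$ moves by at most $40\lambda^2\sqrt m+m/10<m/4$ before $t_1$, which justifies the assumption $\zeta\ge4Z$ up to that time.

At $t_1$ the probabilities of $a$, which are equal by symmetry, lie in $[1/4,3/4]$. Those of $b$ are within $1/N$ of $1/2$. Moreover

$$J(t_1)\le\exp\left(-\frac{\sqrt m}{100\lambda^2}\right)\le\exp(-cm^{0.3}).$$

As long as $J\le\eta$, the outer bits change the inner values $v_i$ by $O(\lambda^2\eta)$, so Lemma 3 and its proof remain valid. As in Theorem 3, $\zeta$ falls to $4Z$ within time $O(N\Lambda)$, and $p$ stays balanced until $\zeta\le Z/4$. Until $\zeta=4Z$, the value $J$ keeps decreasing by (13).

From then on Lemma 3 gives the rate $c/(\lambda Z)$, first for $a$ and then for $b$. The sum of the inner probabilities falls below $2N^{-5}$ within a further time $O(\lambda Z\Lambda)$. By (11), during that time $J$ grows by at most the factor

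$$\exp(O(\lambda^2\Lambda^4))=\exp(O(m^{0.2}\ln^4m)).$$

So $J$ does remain below $\eta$ when $C_4$ is large. Lemma 1(a) now applies. ■

Ties are convenient in these constructions, but they are not the cause of the loss of rank.

**Corollary 1.** For all $\mu<\lambda$ and $\varepsilon>0$ there is an injective function, on strings of some length, with the following property. For all sufficiently small $\alpha$, the orbit of the uniform vector is absorbed by a tail containing at most a fraction $\varepsilon$ of the search space.

*Proof.* Take $f$ from Theorem 4, with $l$ so large that the tail of $0$ has density at most $\varepsilon$. Choose a time $T$ at which its flow satisfies $\|p\|_1<\rho_0/2$. Append a string $x'$ of $M$ bits. Rank the points $(x,x')$ by $f(x)$, then by the binary value of $x'$, and then by that of $x$.

On $[0,T]$ the new probabilities remain at distance at least $e^{-T}/2$ from $0$ and $1$. So the probability that two members of a population share the same $x'$ tends to zero as $M\to\infty$. When no two do, ties in $f$ are broken uniformly at random. The $x$-part of the flow therefore approaches the original flow on $[0,T]$.

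The estimate $V_i\le-p_i/2$ in Lemma 1 does not depend on how ties are broken. So the proof of that lemma shows that, for large $M$ and small $\alpha$, the $x$-part of the orbit tends to $0$. ■

## 9. The order of the domination number

In this section $\mu$ is fixed, and $o(1)$ refers to $\lambda\to\infty$, uniformly in $l$. We show that Theorem 2 is sharp, including its double logarithm.

The construction uses two very small sets of good inner points. The second set keeps the rest of the space from being selected while the outer bits tend to zero. After a long delay, selection of the first set removes the second. The point $0$ is then selected occasionally, and this is enough to remove the first set too.

**Theorem 5.** For every $\mu$ there are $\lambda_0$ and $C$ such that the following holds whenever $\lambda\ge\lambda_0$ and $2^l\ge C\lambda/\ln\ln\lambda$. There is a function whose flow from the uniform vector converges to a strict local minimum that matches or beats at most $l+C\lambda/\ln\ln\lambda$ points.

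*Proof.* Let $K\ge4$ be the least even integer for which $\Gamma:=\lambda2^{1-K}\le(\ln K)/4$. Then $K\sim\log_2\lambda$, and

$$\frac{\ln K}{20}\le\Gamma\le\frac{\ln K}4,\qquad 2^K=O\left(\frac\lambda{\ln\ln\lambda}\right).$$

Put $j=20000$. The inner bits consist of a string $a$ made of $j$ triples and a string $h$ of length $K$. The other $l-3j-K\ge0$ bits are outer bits. We define two sets of inner points.

- $A_1$: every triple has even parity, and $h$ is $0101\cdots01$ or $1010\cdots10$.
- $A_2$: every triple has odd parity, and $h$ is one of the $K$ cyclic shifts of $0^{K/2}1^{K/2}$.

Rank the points from best to worst as follows.

1. The points with inner part in $A_1$, ordered by $|o|$.
2. The points with inner part in $A_2$, ordered by $|o|$.
3. The other points with $o\ne0$ that are not neighbors of $0$, all tied.
4. The point $0$.
5. All remaining points, tied.

The point $0$ is a strict local minimum, and its tail has at most $l+2^{3j+K}$ points. We must prove that the flow converges to it.

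*The reduced equations.* By symmetry, the bits of $a$ share one probability $(1-\xi)/2$, and the bits of $h$ share one probability $(1-\theta)/2$. Initially $\xi=\theta=0$. Put $H=(1-\theta^2)^{K/2}$. The probabilities $u_1,u_2,u_0$ of $A_1$, $A_2$, and the inner point $0$ satisfy

$$\lambda u_1=\Gamma H\left(\frac{1+\xi^3}2\right)^j,\qquad \lambda u_2=H\Delta,\qquad \lambda u_0=\frac\Gamma2(1+\theta)^K\left(\frac{1+\xi}2\right)^{3j},$$

where

$$\Delta=\frac{\Gamma K}2\left(\frac{1-\xi^3}2\right)^j .$$

Write $u=u_1+u_2$, and note that $\lambda u\le K^2H$.

After averaging over $o$, the weight of an inner point takes four values: one on $A_1$, one on $A_2$, one at $0$, and one elsewhere. Subtracting the last value from all weights leaves $V$ unchanged. Let $\sigma_1,\sigma_2,\sigma_0$ be the three resulting differences, multiplied by $u_1,u_2,u_0$ respectively.

Given that a triple has even parity, the mean of $1-2a_i$ in it is $(\xi+\xi^2)/(1+\xi^3)$. For odd parity it is $(\xi-\xi^2)/(1-\xi^3)$. The mean of $1-2h_i$ is zero on both $A_1$ and $A_2$. Hence

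$$\begin{aligned}
\dot\xi&=\xi^2(1-\xi^2)\left(\frac{\sigma_1}{1+\xi^3}-\frac{\sigma_2}{1-\xi^3}\right)+\sigma_0(1-\xi),\\
\dot\theta&=-(\sigma_1+\sigma_2)\,\theta+\sigma_0(1-\theta).
\end{aligned} \tag{14}$$

If $\omega_3,\omega_4,\omega_5$ are the weights of classes 3, 4, and 5, then

$$\sigma_0=u_0\big[F_0(\omega_4-\omega_5)-(F_1-F_0)(\omega_3-\omega_5)\big]. \tag{15}$$

We always have $\sigma_1,\sigma_2\ge0$, $\sigma_1+\sigma_2\le\min\{1,\lambda u\}$, and $\sigma_0\ge-\lambda J$.

When $\lambda t$ exceeds a constant, the Chernoff bound gives $1-\Phi(t)\le e^{-\lambda t/2}$ and $w(t)\le\lambda e^{-\lambda t/2}$. Also $\sigma_1\ge\Phi(u_1)-u_1w(u_1)$. Therefore, wherever $\lambda u_1\to\infty$,

$$\sigma_1=1-o(1),\qquad\sigma_2\le e^{-\lambda u_1/2},\qquad\sigma_0\le e^{-\lambda u/2}. \tag{16}$$

We also need a lower bound on $\sigma_0$. Suppose that $J\le e^{-\lambda}$, $\xi\ge0$, and $\theta\ge-1/\lambda$. The point $0$ then has probability $F_0u_0\ge1/\lambda$, and the probability of the points before it is at most $u+J$. As $\omega_5\le1$, equations (15) and (2) give

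$$\sigma_0\ge\frac{w(u+J+1/\lambda)-1}\lambda-\lambda J\ge\frac{e^{-\lambda u}}{3\mu}-\frac2\lambda. \tag{17}$$

We follow the flow through four stages.

1. *The outer bits become very small.* Consider the region where $|\xi|\le1/2$ and $H\ge1/2$. There $\lambda u_1\to\infty$ and $\lambda u_2/\ln\lambda\to\infty$. So all weights in classes 3 to 5 are at most $\lambda^{-20}$, and $|\sigma_0|\le\lambda^{-20}F_1$.

   Class 1 contributes $-\sum_k[\Phi(u_1F_k)-F_k\Phi(u_1)]$ to $\dot J$. The bracket is a concave function of $F_k$ that vanishes at $0$ and $1$ and is at least $1/4$ at $1/2$. It is therefore at least $F_k(1-F_k)/2$. Class 2 makes a nonpositive contribution, again by concavity. For every other inner point the weight is constant on $|o|\ge2$, and these points contribute $O(\lambda^{-20}\min\{J,1\})$. By (12),
$$\dot J\le-\frac{\min\{J,1\}}{20}. \tag{18}$$

   Equations (14) and (16) give $|\theta|\le4\lambda^{-20}$ and
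$$\xi^2/2+\sigma_0(1-\xi)\ \le\ \dot\xi\ \le\ 2\xi^2+2\lambda^{-20}F_1 .$$
So the flow can leave the region only through $\xi=1/2$. It does leave. Otherwise $J\to0$, and by (15) $\sigma_0$ is eventually bounded below by a positive number, since $\omega_4>\omega_5$. The same would then hold for $\dot\xi$, which is impossible. Call the exit time $t_1$.

   While $J\ge1$, the value $\xi$ cannot cross the barrier $\lambda^{-10}e^{-J/2}$. On the barrier $\dot\xi\le6\lambda^{-10}\xi$ by (12), whereas the barrier grows at relative rate at least $1/40$ by (18). Thus $\xi\le\lambda^{-10}$ when $J$ is first at most $1$. Passing from $\lambda^{-10}$ to $2\lambda^{-10}$ then takes time at least $\lambda^9$. Hence $J(t_1)\le\exp(-\lambda^9/20)$.

   By (11), $J\le e^{-\lambda}$ on $[t_1,t_1+\lambda]$. On that interval $\theta\ge-1/\lambda$, because $\sigma_0\ge-\lambda J$. The remaining stages take total time $O(\ln\lambda)$, so they fall within it.

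2. *The set $A_2$ becomes improbable.* This stage lasts from $t_1$ until $H$ first equals $1/100$. For $\xi\ge1/2$ the estimates (16) apply, and (14) gives
$$\dot\xi\ge(1-\xi)/8-\sigma_2-\lambda J .$$
Here $\sigma_2=o(1)$. If $1-\xi\le1/(3j)$, then $\lambda u_1\ge\Gamma/200$, and so $\sigma_2\le K^{-1/8000}=o(K^{-2/j})$. Thus $\dot\xi\ge(1-\xi)/16$ whenever $1-\xi\ge K^{-2/j}$. If $1-\xi\le K^{-2/j}$, then $\Delta\le1$. So $\Delta$ decreases whenever it exceeds $1$, and it is at most $1$ after time $O(\ln K)$ unless the stage has already ended.

   Once $\Delta\le1$ we have $\lambda u\le\Gamma+1$, and (17) gives $\sigma_0\ge cK^{-1/4}$. In this stage $\theta\le4K^{-1/2}$, so $\dot\theta\ge cK^{-1/4}$. The stage therefore ends at a time $t_2\le t_1+O(\ln K)$.

   At the earlier time when $H$ first equals $1/2$, we have $\theta\ge K^{-1/2}$ and $\dot\theta\ge0$. So $\sigma_0\ge K^{-1/2}/2$, and (16) gives $\Delta\le2\lambda u\le3\ln K$. Since $\Delta$ decreases whenever it exceeds $1$, this bound still holds at $t_2$.

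3. *The set $A_1$ becomes improbable.* At $t_2$ the quantity $(1-\xi^3)/2$ is at most $(6\ln K/(\Gamma K))^{1/j}$, a number that exceeds $K^{-1/j}$. Since $|\dot\xi|\le2$, the quantity grows by at most $3K^{-1/4}$ during the next $K^{-1/4}$ units of time. So $\Delta\le4\ln K$ during that time.

   As long as also $H\le1/100$, we have $\lambda u\le H(\Gamma+\Delta)\le0.05\ln K$. By (17), $\sigma_0\ge cK^{-0.05}$. Hence $\dot\theta\ge K^{-0.1}$ while $\theta\le K^{-0.4}$, and in particular $H$ keeps decreasing. Thus $\theta$ reaches $K^{-0.4}$ within time $K^{-0.3}<K^{-1/4}$.

4. *The flow approaches $0$.* For $\theta\ge K^{-0.4}$ we have
$$\lambda u\le K^2H\le2K^2e^{-K^{0.2}/3}(1-\theta)=o(1)\,(1-\theta).$$
By (17), $\sigma_0\ge1/(5\mu)$. Equation (14) shows that $\theta$ increases, that $\xi$ stays nonnegative, and that
$$\frac d{dt}(2-\xi-\theta)\le-\frac{2-\xi-\theta}{5\mu}+2\lambda u\le-\frac{2-\xi-\theta}{6\mu}.$$

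After a further time $O(\ln\lambda)$ we have $\|p\|_1\le\rho_0$, and Lemma 1(a) completes the proof. ■

We can now establish (1).

**Theorem 6.** For every $\mu$ there are constants $c,C>0$ such that, for all $l\ge1$ and $\lambda>\mu$,

$$c\min\left\{2^l,\ l+\frac\lambda{\ln\ln(\lambda+2)}\right\}\ \le\ D(l,\mu,\lambda)\ \le\ C\min\left\{2^l,\ l+\frac\lambda{\ln\ln(\lambda+2)}\right\}.$$

*Proof.* The lower bound combines Theorems 1 and 2. For $\lambda\ge\lambda_0$, the upper bound follows from Theorem 5, Lemma 1(b), and $D\le2^l$. For $\lambda<\lambda_0$, Theorem 4 gives $D\le l+O(1)$. ■

By Lemma 1(b) and Theorem 3, on the functions used for the upper bound the stochastic algorithm has the same limit with high probability when $\alpha$ is small.

## 10. Conclusions and future work

For a fixed number of selected individuals, we have found the order of the worst rank at which the dynamical system of PBIL can end when it starts from the uniform vector. Local optimality accounts for $l$ points, and the population accounts for the order of $\lambda/\ln\ln\lambda$ more. Nothing further holds on all functions. For every polynomial population size and every choice of $\mu<\lambda$, a local optimum worse than almost the whole search space can attract almost all initial vectors. The size of a basin of attraction is therefore no evidence of the quality of its optimum.

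Several questions remain open. When $\mu$ grows with $\lambda$, there is a gap between (6) and Theorem 4. Our sharp examples use ties, and Corollary 1 gives only a weaker statement for injective functions. For the stochastic algorithm, the bound of Theorem 2 has been proved for exponentially many iterations in $1/\alpha$, but not in the limit. Our constants and exponents are large, and we have not tried to reduce them. Finally, it would be useful to know whether structured functions, such as polynomials of bounded degree, admit a much stronger guarantee.
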